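# Calibrated Information in Dynamic Transportation Networks: When Being Right on Average Beats the Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information design usually reduces congestion by exploiting uncertain events, such as incidents or weather. We ask whether it can help in a deterministic network when announcements must be *calibrated*, meaning that each announced vector of travel times is correct on average over the times at which it is shown. In static routing games it cannot. We show that it can on parallel paths with nondecreasing travel times, when densities and logit routing ratios evolve at the same timescale. Below a sharp responsiveness threshold, every calibrated signal that maintains free flow reproduces the truthful equilibrium in the long run. For sufficiently responsive drivers, a periodic calibrated signal beats that equilibrium whenever the Wardrop equilibrium is regular, in free flow, and has unequal marginal costs on its used paths. In the limit of hard bottlenecks, none of which can carry the whole demand, we determine the least travel time achievable with calibrated information. As responsiveness then grows, its ratio to the social optimum tends to one plus a Gini coefficient. This is less than two, whereas the ratio for truthful information is unbounded.

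## I. Introduction

A navigation platform influences traffic only as long as drivers believe it. Garjani, Cherukuri, Jayawardhana and Monshizadeh [1] study this tension on parallel paths, with densities and logit route choices that evolve at the same timescale. Earlier analyses of such dynamics separate the two timescales [2], [3]. The signals designed in [1] reduce total travel time, and credibility is encouraged by penalizing their distance from the true travel times. The resulting errors are persistent. At the equilibrium of the example in [1], the announced time on the busiest path is 6 and the true time is about 3.8. A driver who keeps records would notice.

The standard record-keeping test is *calibration* [4]: over the occasions on which an announcement is made, the true travel times must average to the announced ones. Calibrated learning is closely tied to correlated equilibrium [5]. Calibrated forecasts that influence their own outcomes are studied in [6], in a model without a dynamic state.

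The literature suggests that a platform bound by this test needs exogenous uncertainty to be useful. Bayesian persuasion [7] has been applied to routing games [8]–[10] and to dynamic queues [11], in each case with an uncertain state of the network. Without such a state, correlation cannot lower the cost of nonatomic traffic on parallel links [12]. More generally, in a nonatomic game with a convex potential, every correlated equilibrium has the Wardrop cost [13, Prop. 4].

In these impossibility results, costs respond immediately to choices. In the model of [1], an announcement passes through two lags before it affects travel times: the drivers' inertia and the accumulation of vehicles. A path can therefore be at its emptiest while it is being recommended. By varying its announcements, the platform can create the fluctuations that justify them, much as in a sunspot equilibrium [14].

*Contribution:* We study calibrated signals in the model of [1], allowing the signals to depend on time. Outflows saturate at capacity and travel times are nondecreasing.

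1. Without driver inertia, every calibrated signal has the cost of the truthful equilibrium (Proposition 1).
2. With inertia, calibrated signals that maintain free flow still reproduce that equilibrium below an explicit responsiveness threshold. The threshold cannot be raised (Proposition 2).
3. Suppose the Wardrop equilibrium is regular, in free flow, and has unequal marginal costs on its used paths. Then, for sufficiently responsive drivers, a periodic calibrated signal strictly beats the truthful equilibrium (Proposition 3).
4. Suppose no path can carry the whole demand. In the limit of hard bottlenecks, the optimal calibrated cost is the value of a static moment problem, for every responsiveness (Proposition 4). We solve this problem in the limit of high responsiveness (Corollary 1), and for two paths when the faster one is overloaded and can carry more than half the demand (Corollary 2).

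Section II presents the model and the problem, and Section III contains the analysis. Section IV gives an example that can be checked by hand, and Section V concludes.

*Notation:* We write $\mathbb 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $a_+=\max\{a,0\}$. Vector inequalities are element-wise. The probability simplex in $\mathbb R^N$ is $\Delta_N$.

## II. Problem Statement

### A. Density–routing model

A constant inflow $\lambda>0$ is divided among parallel paths $j\in\mathcal P=\{1,\dots,p\}$, with $p\ge2$. As in [1], the densities $x\in\mathbb R^p_{\ge0}$ and routing ratios $r\in\Delta_p$ satisfy

$$\dot x=-f(x)+\lambda r,\qquad \dot r=-r+\sigma(u),\qquad \sigma(u):=\frac{e^{-\eta u}}{\mathbb 1^\top e^{-\eta u}}. \tag{1}$$

Here $u$ is the vector of announced travel times and $\eta>0$ is the responsiveness. Path $j$ has outflow $f_j(x_j)$, true travel time $\tau_j(x_j)$, free-flow time $t_j^0=\tau_j(0)$, and free-flow region $\mathcal X_j=[0,\bar x_j]$. Let $\mathcal X=\prod_j\mathcal X_j$. The following assumption holds throughout.

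**Assumption 1.** Each $f_j$ is Lipschitz, vanishes at $0$, has difference quotients at least $\mu_j>0$ on $\mathcal X_j$, and equals $\bar f_j$ on $[\bar x_j,\infty)$. Each $\tau_j$ is positive, locally Lipschitz, nondecreasing and unbounded. The relative capacities $c_j:=\bar f_j/\lambda$ satisfy $\mathbb 1^\top c>1$.

The example in [1] satisfies this assumption. It uses $f_j=\min\{\mu_jx_j,\bar f_j\}$ and the BPR travel times $\tau_j=t_j^0(1+\theta(x_j/\bar x_j)^\delta)$.

A *truthful equilibrium* is an equilibrium of (1) with $u=\tau(x)$. It is characterized by $\mathbb 1^\top f(x^{\rm eq})=\lambda$ and

$$\tau_j(x_j^{\rm eq})+\eta^{-1}\log\big(f_j(x_j^{\rm eq})/\lambda\big)=m,\qquad j\in\mathcal P, \tag{2}$$

for some $m\in\mathbb R$. Equation (2) determines the flow on path $j$ as a continuous function of $m$, which increases strictly from $0$ until it reaches $\bar f_j$. Hence a truthful equilibrium exists, and its flows and travel times are unique. Its cost satisfies

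$$J^{\rm eq}:=f(x^{\rm eq})^\top\tau(x^{\rm eq})\ge\lambda m .$$

### B. Calibrated information

A *signal* is a bounded measurable function $u:\mathbb R_{\ge0}\to\mathbb R^p_{\ge0}$, taken with an initial condition from which the solution of (1) is bounded. It may be generated by a clock or by feedback.

**Definition 1.** A signal is *calibrated* if, for every continuous $\varphi:\mathbb R^p\to\mathbb R$,

$$\lim_{\Theta\to\infty}\frac1\Theta\int_0^\Theta\varphi(u(t))\,\big(\tau(x(t))-u(t)\big)\,dt=0. \tag{3}$$

As in [1], the announcement is compared with the current travel time, and efficiency is measured by aggregate travel time:

$$J(u):=\liminf_{\Theta\to\infty}\frac1\Theta\int_0^\Theta f(x)^\top\tau(x)\,dt. \tag{4}$$

For every signal constructed below, this is a true limit. Let $J^*$ be the infimum of $J$ over calibrated signals.

**Problem 1.** Determine when $J^*<J^{\rm eq}$, and how close $J^*$ is to the social optimum.

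If the state and the signal both converge, then (3) forces the limit to be a truthful equilibrium. Any improvement must therefore come from persistent motion.

## III. Equilibrium and Efficiency Analysis

We write $\langle\cdot\rangle$ for a long-run time average. Each argument involves finitely many averages of bounded functions, so we may pass from any sequence of horizons to a subsequence along which they all converge. A quantity *vanishes in mean square* if the average of its square is zero. The derivative of a bounded Lipschitz function of time has zero average.

### A. The role of inertia

**Lemma 1.** (i) For every signal and every locally Lipschitz $g$,

$$\lambda\langle\sigma_j(u)g(x_j)\rangle=\langle f_j(x_j)g(x_j)\rangle-\Big\langle\dot x_j\,\tfrac{d}{dt}g(x_j)\Big\rangle. \tag{5}$$

In particular, $\langle\sigma_j(u)\rangle=\langle f_j(x_j)\rangle/\lambda\le c_j$.

(ii) If (3) holds, then $(t_j^0-u_j)_+$ vanishes in mean square. Moreover, for every $\hat u\in\mathbb R^p$,

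$$\big\langle(\sigma(u)-\sigma(\hat u))^\top(\tau(x)-\hat u)\big\rangle\le-\tfrac2\eta\big\langle\|\sigma(u)-\sigma(\hat u)\|^2\big\rangle. \tag{6}$$

*Proof.* (i) By (1), $\lambda\sigma_j=\ddot x_j+\frac d{dt}f_j(x_j)+\dot x_j+f_j(x_j)$ almost everywhere. Multiply by $g(x_j)$. The second and third terms become the time derivatives of $\int_0^{x_j}g\,df_j$ and $\int_0^{x_j}g(y)\,dy$. Integrating the first term by parts gives (5).

(ii) Since $\tau_j\ge t_j^0$, we have $\langle(t_j^0-u_j)_+^2\rangle\le\langle(t_j^0-u_j)_+(\tau_j-u_j)\rangle=0$.

By (3), $\tau(x)$ may be replaced by $u$ on the left of (6). The map $-\sigma$ is the gradient of the convex function $\eta^{-1}\log\mathbb 1^\top e^{-\eta u}$, and it is $\eta/2$-Lipschitz [1, Lemma 1]. The Baillon–Haddad theorem [15] states that an $L$-Lipschitz gradient $F$ of a convex function satisfies $(F(a)-F(b))^\top(a-b)\ge\|F(a)-F(b)\|^2/L$. This gives (6). ∎

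For $g=\tau_j$, the last average in (5) is nonnegative. Thus recommendations can be negatively correlated with travel times. The next result shows that calibrated information has no value without this term.

**Proposition 1.** If the routing dynamics in (1) are replaced by $r=\sigma(u)$, then every calibrated signal has $J=J^{\rm eq}$.

*Proof.* Take $\hat u=\tau(x^{\rm eq})$ in (6). Now $\lambda\sigma(u)=\dot x+f(x)$, so the left side equals

$$\lambda^{-1}\big\langle(f(x)-f(x^{\rm eq}))^\top(\tau(x)-\tau(x^{\rm eq}))\big\rangle\ge0.$$

It follows that

$$0=\lambda^2\langle\|\sigma(u)-\sigma(\hat u)\|^2\rangle=\langle\|\dot x\|^2\rangle+\langle\|f(x)-f(x^{\rm eq})\|^2\rangle .$$

Since $\mathbb 1^\top c>1$, some path has $x_j^{\rm eq}<\bar x_j$. On that path $x_j-x_j^{\rm eq}$ vanishes in mean square, and (3) gives

$$\langle(u_j-\hat u_j)^2\rangle=\langle(u_j-\hat u_j)(\tau_j(x_j)-\hat u_j)\rangle=0 .$$

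Since $u$ is bounded and $\sigma(u)$ determines the differences of its components, $u-\hat u$ vanishes in mean square. Hence $J=f(x^{\rm eq})^\top\langle\tau(x)\rangle=f(x^{\rm eq})^\top\langle u\rangle=J^{\rm eq}$. ∎

### B. Uniqueness of the calibrated outcome

We now return to (1) and identify when calibration leaves the platform no freedom.

**Proposition 2.** (i) Let $\tau_j$ be $\ell_j$-Lipschitz on $\mathcal X_j$, with

$$\lambda\eta\ell_j<2(1+\mu_j)(1+\sqrt{\mu_j})^2,\qquad j\in\mathcal P. \tag{7}$$

Suppose a calibrated signal keeps $x(t)\in\mathcal X$ for all large $t$. Then there is a truthful equilibrium $x^{\rm eq}\in\mathcal X$ such that $x-x^{\rm eq}$ and $u-\tau(x^{\rm eq})$ vanish in mean square. In particular, $J=J^{\rm eq}$.

(ii) Consider two identical paths with $f_j=\min\{\mu x_j,\bar f\}$, $\bar f\ge\lambda$, and $\tau_j=1+\ell x_j$. If $\lambda\eta\ell>2(1+\mu)(1+\sqrt\mu)^2$, then some calibrated signal has a nonconstant periodic solution in $\mathcal X$.

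*Proof.* (i) Redefine the model beyond $\bar x_j$, continuing $f_j$ with slope $\mu_j$ and $\tau_j$ as a constant. This does not affect the trajectory at large times. By the argument after (2), the modified model has a truthful equilibrium $\hat x$.

Fix a path, drop its index, and set

$$y=x-\hat x,\quad F=f(x)-f(\hat x),\quad g=\tau(x)-\tau(\hat x),\quad b=\dot y+F,\quad v=\dot b+b.$$

Thus $v=\lambda\sigma_j(u)-f_j(\hat x_j)$. We claim that

$$\langle gv\rangle\ge-\ell\nu\langle v^2\rangle,\qquad \nu:=\frac1{(1+\mu)(1+\sqrt\mu)^2}. \tag{8}$$

Let $D=\langle\dot y^2\rangle$ and $w=\dot b-\mu\dot y$. Discarding time derivatives gives

$$\langle v^2\rangle=\langle\dot b^2\rangle+D+\langle F^2\rangle,\qquad \langle\dot b\dot y\rangle=\langle\dot F\dot y\rangle\ge\mu D,\qquad \langle wy\rangle=-D.$$

Together with $|F|\ge\mu|y|$, these yield

$$\langle(w-\mu y)^2\rangle\le\langle\dot b^2\rangle+(2\mu-\mu^2)D+\langle F^2\rangle=\langle v^2\rangle-(1-\mu)^2D. \tag{9}$$

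Since $v=w+(1+\mu)\dot y+F$, we have $\langle gv\rangle=\langle gw\rangle+\langle gF\rangle$. Here $gF\ge\mu gy$, and (5) gives $\langle gw\rangle=-\langle\dot g\dot y\rangle\ge-\ell D$.

Put $\vartheta=2\sqrt\mu/(1+\mu)\in(0,1]$. Direct computation gives $1-\vartheta=\nu(1-\mu)^2$ and

$$y(\vartheta w+\mu y)+\nu(w-\mu y)^2=\frac{(\vartheta w+\mu(2+\vartheta)y)^2}{4\mu(1+\vartheta)}\ge0.$$

At each time, $g$ is $y$ multiplied by a number in $[0,\ell]$. Hence $g(\vartheta w+\mu y)\ge-\ell\nu(w-\mu y)^2$, and

$$\langle gv\rangle\ge(1-\vartheta)\langle gw\rangle+\langle g(\vartheta w+\mu y)\rangle\ge-\ell\nu\big[(1-\mu)^2D+\langle(w-\mu y)^2\rangle\big].$$

With (9), this proves (8).

Inequality (6) with $\hat u=\tau(\hat x)$ reads $\sum_j\langle g_jv_j\rangle\le-\frac2{\lambda\eta}\sum_j\langle v_j^2\rangle$. By (7) and (8), every $v_j$ vanishes in mean square, and hence so do $F_j$ and $y_j$. Therefore $\hat x\in\mathcal X$, where the two models agree. Finally, (3) gives

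$$\langle\|u-\hat u\|^2\rangle=\langle(u-\hat u)^\top(\tau(x)-\hat u)\rangle=0.$$

(ii) The transfer function from $d=\sigma_1-\sigma_2$ to $x_1-x_2$ is $\lambda P(s)$, where $P(s)=1/((s+1)(s+\mu))$. At the frequency given by $\omega^2=\mu+(1+\mu)\sqrt\mu$, one has $\operatorname{Re}P(i\omega)=-\nu$.

Consider the even, $2\pi/\omega$-periodic, square-integrable functions. Let $\mathcal K$ be the operator that multiplies $\cos n\omega t$ by $\operatorname{Re}P(in\omega)$. It is compact and self-adjoint, and $\mathcal Kd$ is the even part of the periodic response of $P$ to $d$.

Set $\gamma=\lambda\eta\ell/2$ and $\psi(s)=\int_0^s\operatorname{artanh}z\,dz$, and minimize

$$\Phi(d)=\langle\psi(d)\rangle+\tfrac\gamma2\langle d\,\mathcal Kd\rangle\qquad\text{subject to } |d|\le1 .$$

The constraint set is weakly compact and $\Phi$ is weakly lower semicontinuous, so a minimizer $d$ exists. Since $\gamma\nu>1$, for small $\epsilon$ we have

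$$\Phi(\epsilon\cos\omega t)=\epsilon^2(1-\gamma\nu)/4+O(\epsilon^4)<0.$$

Constants have $\Phi\ge0$, so $d$ is not constant.

Varying $d$ toward any admissible $d'$ and using the convexity of $\psi$ gives

$$\langle\psi(d')+\gamma d'\mathcal Kd\rangle\ge\langle\psi(d)+\gamma d\,\mathcal Kd\rangle.$$

The integrand on the left has the unique pointwise minimizer $d'=-\tanh(\gamma\mathcal Kd)$. Hence $d=-\tanh(\gamma\mathcal Kd)$.

Let $x$ be the periodic response to the input $\frac12(1+d,1-d)$. It lies in $[0,\lambda/\mu]^2\subseteq\mathcal X$. Announce

$$u(t)=\tfrac12\big(\tau(x(t))+\tau(x(-t))\big).$$

Then $u_1-u_2=\lambda\ell\,\mathcal Kd$, so $\sigma_1(u)-\sigma_2(u)=d$, and $u$ generates $x$. Since $\varphi(u)$ is even in time and $\tau(x)-u$ is odd, (3) holds. ∎

**Remark 1.** Since $\nu=\max_\omega(-\operatorname{Re}P(i\omega))$, condition (7) has the form of the circle criterion [16, Ch. 7]. That criterion is in general only sufficient, but part (ii) shows that its constant is exact for calibrated signals. Part (ii) concerns uniqueness of the outcome and does not assert a lower cost.

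### C. Improvement over truthful information

We first describe the response to periodic inputs.

**Lemma 2.** Let $\xi:\mathbb R\to\Delta_p$ be measurable and $1$-periodic, with mean $\rho<c$. Replace $\sigma(u(t))$ in (1) by $\xi(t/T)$.

(i) There is a unique $T$-periodic solution. It attracts all solutions, uniformly over bounded sets of initial conditions, and depends continuously on $\xi\in L^1$.

(ii) Let $W_j,Y_j$ be the $1$-periodic functions of zero mean with $W_j'=\xi_j-\rho_j$ and $Y_j'=W_j$. As $T\to0$, the periodic solution satisfies

$$x_j(t)=\langle x_j\rangle+\lambda T^2Y_j(t/T)+O(T^3), \tag{10}$$

uniformly in $t$ and $\xi$.

*Proof.* (i) The linear equation for $r$ has a unique periodic solution. For this $r$, the period map $\Pi$ of the equation for $x_j$ is continuous and increasing. It satisfies $\Pi(0)\ge0$, and $\Pi(y)=y-T(\bar f_j-\lambda\rho_j)<y$ for large $y$. Every orbit of $\Pi$ therefore converges to a fixed point.

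Two distinct periodic solutions would be strictly ordered and have the same mean outflow $\lambda\rho_j$. Both would then be saturated at all times, contradicting $\rho_j<c_j$. So the fixed point is unique. The function $\Pi(y)-y$ is positive to its left, negative to its right, and continuous in $\xi$, which gives continuous dependence.

For two solutions with the same input, $|x_j-x_j'|+\lambda|r_j-r_j'|$ is nonincreasing, and $|r_j-r_j'|\to0$. This extends the convergence to all initial conditions and makes it uniform on bounded sets.

(ii) The function $r_j-\rho_j$ has zero mean and derivative bounded by $1$, so it is $O(T)$. Then $r_j-\rho_j-TW_j(t/T)$ has zero mean and derivative $O(T)$, so it is $O(T^2)$. Write

$$\dot x_j=\lambda(r_j-\rho_j)-(f_j(x_j)-\lambda\rho_j).$$

The last bracket has zero mean, so it is bounded by $L\Omega$, where $L$ is a Lipschitz constant of $f_j$ and $\Omega=\max x_j-\min x_j$. Thus $\Omega\le\lambda T^2+TL\Omega$, which gives $\Omega=O(T^2)$. Hence $\dot x_j=\lambda TW_j(t/T)+O(T^2)$, and integration gives (10). ∎

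The next assumption describes a regular, inefficient Wardrop equilibrium in free flow.

**Assumption 2.** There are $x^{\rm w}\ge0$ and $\tau^{\rm w}$ such that $\mathbb 1^\top f(x^{\rm w})=\lambda$ and, with $S=\{j:x_j^{\rm w}>0\}$, the following hold.

- For $j\notin S$, $t_j^0>\tau^{\rm w}$.
- For $j\in S$, $x_j^{\rm w}<\bar x_j$ and $\tau_j(x_j^{\rm w})=\tau^{\rm w}$. The maps $f_j,\tau_j$ are differentiable at $x_j^{\rm w}$, and $a_j:=\tau_j'(x_j^{\rm w})>0$.
- The marginal costs $\zeta_j:=(f_j\tau_j)'(x_j^{\rm w})/f_j'(x_j^{\rm w})$, $j\in S$, are not all equal.

**Proposition 3.** Under Assumption 2, there are $\epsilon>0$ and $\eta_0$ with the following property. For every $\eta\ge\eta_0$, some periodic signal with $|S|$ values is calibrated from every initial condition, has its periodic solution in $\mathcal X$, and satisfies $J\le J^{\rm eq}-\epsilon$.

*Proof.* We construct a schedule of recommended paths and then convert it into announcements.

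*Step 1: the schedule.* Let $\rho=f(x^{\rm w})/\lambda$. Choose distinct positive integers $n_{ij}$ for $i<j$ in $S$, and let

$$\xi(s)=\rho+\epsilon_0\sum_{i<j}(e_i-e_j)\cos(2\pi n_{ij}s),$$

with $\epsilon_0>0$ small enough that $\xi\in\Delta_p$. By orthogonality, $\int_0^1W_iW_j<0$ for distinct $i,j\in S$. Hence

$$M_{ij}:=a_i\int_0^1W_i^2-a_j\int_0^1W_iW_j>0. \tag{11}$$

Divide $[0,1]$ into short intervals. On each, replace $\xi$ by the vertices $e_i$, $i\in S$, held for durations that preserve its integral. This changes $W$ uniformly little, so (11) persists. From now on $W$, $Y$ and $M$ refer to this new input. If $I_i$ is the set on which it equals $e_i$, integration by parts gives

$$\int_{I_i}Y_j=-\int_0^1W_iW_j.$$

Choose $k,l\in S$ with $\zeta_k>\zeta_l$, and transfer an interval of length $\kappa T^2$ from $I_k$ to $I_l$. The mean input becomes $\rho+\kappa T^2d$, where $d=e_l-e_k$, and $Y$ changes by $O(T^2)$.

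Run this schedule with period $T$. The periodic solution has $x_j=0$ for $j\notin S$. For $j\in S$, combining (10) with $\langle f_j(x_j)\rangle=\lambda(\rho_j+\kappa T^2d_j)$ gives

$$x_j(t)=x_j^{\rm w}+\lambda T^2\Big(Y_j(t/T)+\frac{\kappa d_j}{f_j'(x_j^{\rm w})}\Big)+o(T^2).$$

Let $v^i$ be the mean of $\tau(x)$ over the times at which path $i$ is recommended. For distinct $i,j\in S$,

$$v_j^i-v_i^i=\frac{\lambda T^2}{\rho_i}\big(M_{ij}+O(\kappa)\big)+o(T^2).$$

The average cost is $\lambda\tau^{\rm w}-\lambda\kappa T^2(\zeta_k-\zeta_l)+o(T^2)$.

Fix $\kappa>0$ small, and then $T$ small. Then $x_j(t)<\bar x_j$ for all $j$ and $t$, and the cost is $\lambda\tau^{\rm w}-3\epsilon$ for some $\epsilon>0$. Also $v_j^i>v_i^i$ for all $j\ne i$, where for $j\notin S$ we use $t_j^0>\tau^{\rm w}$.

*Step 2: exact calibration.* Take a small closed ball $B$ around $(v^i)_{i\in S}$ whose points $(u^i)_{i\in S}$ have positive entries and satisfy $u_j^i>u_i^i$ for $j\ne i$. Given such a point, announce $u^i$ whenever the schedule recommends $i$. As $\eta\to\infty$, $\sigma(u^i)\to e_i$ uniformly on $B$.

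Map $(u^i)$ to the corresponding conditional means of $\tau(x)$ along the periodic solution. By Lemma 2(i), this map is well defined and continuous for large $\eta$, and it converges uniformly to the center of $B$. For large $\eta$ it thus has a fixed point, by Brouwer's theorem. The fixed point defines a signal that is calibrated from every initial condition. For large $\eta$, its periodic solution lies in $\mathcal X$ and its cost is at most $\lambda\tau^{\rm w}-2\epsilon$.

*Step 3: comparison.* Since $J^{\rm eq}\ge\lambda m$, it remains to show that $\liminf_{\eta\to\infty}m\ge\tau^{\rm w}$ in (2). Suppose $m\le\tau^{\rm w}-2\gamma$ for some $\gamma>0$ along a sequence $\eta\to\infty$. Each path then has either flow at most $\lambda e^{-\eta\gamma}$ or travel time at most $\tau^{\rm w}-\gamma$. In the second case it belongs to $S$, and its flow is below $f_j(x_j^{\rm w})$ by a fixed margin. The total flow is therefore less than $\lambda$ for large $\eta$, a contradiction. ∎

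### D. The price of credibility

The gain in Proposition 3 may be small. We now find the best possible gain when delays are concentrated at capacity.

**Assumption 3.** We have $c_j<1$ for all $j$. The outflows are fixed, and the travel times form a sequence $\tau^n$ satisfying Assumption 1, with $\tau_j^n(0)=t_j^0$ and

$$\tau_j^n(y)\to t_j^0\quad(y<\bar x_j),\qquad \tau_j^n(y)\to\infty\quad(y>\bar x_j).$$

BPR functions with exponent $\delta\to\infty$ have this form. We write $J_n^*$ and $J_n^{\rm eq}$ for the corresponding costs. Define

$$
\begin{aligned}
V(\eta):=\inf\ &\mathbb E\big[(t^0)^\top\sigma(t^0+q)+c^\top q\big]\\
\text{s.t. }\ &\mathbb E[\sigma_j(t^0+q)]\le c_j,\qquad \mathbb E\big[(\sigma_j(t^0+q)-c_j)\,q_j\big]\le0,\qquad j\in\mathcal P,
\end{aligned}\tag{12}
$$

where $q$ ranges over random vectors in $\mathbb R^p_{\ge0}$ with finitely many values. The vector $q$ represents the announced delays. In a static equilibrium, only paths at capacity have a delay, so $(\sigma_j-c_j)q_j=0$. Inertia relaxes this condition to the averaged inequality in (12).

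We need a version of the classical chattering argument for relaxed controls [17]. Fix messages $u^1,\dots,u^N\in\mathbb R^p_{\ge0}$, and for $\pi\in\Delta_N$ put $\sigma^\pi=\sum_s\pi_s\sigma(u^s)$. A *plan* is a $T$-periodic, piecewise constant function $\pi(t)\in\Delta_N$ with $\langle\sigma^\pi\rangle<c$. By Lemma 2, the input $\sigma^{\pi(t)}$ has a unique periodic solution.

**Lemma 3.** Let $\pi^1,\dots,\pi^K$ be plans of period $T$, with periodic solutions $x^1,\dots,x^K$, and let $\alpha_k>0$ sum to one. There is a piecewise constant index $s(t)$ such that, under $u(t)=u^{s(t)}$, every solution is bounded and

$$\lim_{\Theta\to\infty}\frac1\Theta\int_0^\Theta \mathbf 1_{\{s(t)=s\}}\,g(x(t))\,dt=\sum_k\alpha_k\langle\pi_s^k\,g(x^k)\rangle$$

for every $s$ and every continuous $g$.

*Proof.* In round $i=1,2,\dots$, assign a block of $\lceil\alpha_ki\rceil$ periods to each plan $k$ in turn. Divide the $h$th period overall into $h^2$ equal intervals. On each interval, show message $s$ for a duration equal to the integral of $\pi_s^k$ over that interval.

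The quantity $z_j=x_j+\lambda r_j$ has the bounded derivative $\lambda\sigma_j-f_j(x_j)$. It decreases over any period during which it stays above $\bar x_j+\lambda$. Hence solutions are bounded.

Let $Z(t)$ be the integral up to time $t$ of the actual input minus the planned input. It vanishes at the ends of periods, and $|Z_j|\le T/h^2$ in period $h$. In particular, it is integrable.

Within a block, compare the actual solution with the one driven by the plan from the same state. The routing ratios differ by $Z-e^{-t}*Z$, with time measured from the start of the block. Since $f_j$ is nondecreasing, the densities on path $j$ differ by at most $2\lambda\int_{\rm block}|Z_j|$, which tends to zero.

By Lemma 2(i), the average of $\|x-x^k\|$ over successive blocks of plan $k$ therefore tends to zero. Since $g(x^k(t))$ is uniformly continuous and the mesh tends to zero, the block averages of $\mathbf 1_{\{s(t)=s\}}g(x)$ tend to $\langle\pi_s^kg(x^k)\rangle$. The length of a round is negligible relative to the elapsed time, so the claim follows. ∎

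**Proposition 4.** Under Assumption 3, for every $\eta>0$,

$$\lim_{n\to\infty}J_n^*=\lambda V(\eta).$$

This value is approached by finite-valued signals that are calibrated from every initial condition.

*Proof.* *Step 1: lower bound.* Take a calibrated signal, and put $q=(u-t^0)_+$ and $D_j=\tau_j^n(x_j)-t_j^0$. By Lemma 1(ii), replacing $u$ by $t^0+q$ changes none of the averages below. By (3) and (5),

$$\langle\sigma_j\rangle\le c_j,\qquad \lambda\langle\sigma_jq_j\rangle=\lambda\langle\sigma_jD_j\rangle\le\langle f_jD_j\rangle\le\bar f_j\langle D_j\rangle=\bar f_j\langle q_j\rangle .$$

The averages of the finitely many functions in (12) lie in the convex hull of their joint range over a compact set. They are therefore reproduced by a finite-valued random vector, which is feasible in (12).

Fix $\gamma\in(0,1)$ and choose $y_j<\bar x_j$ with $f_j(y_j)=(1-\gamma)\bar f_j$. Considering $x_j\ge y_j$ and $x_j<y_j$ separately gives

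$$f_jD_j\ge(1-\gamma)\bar f_jD_j-\bar f_j\big(\tau_j^n(y_j)-t_j^0\big).$$

Since $J=\lambda(t^0)^\top\langle\sigma\rangle+\sum_j\langle f_jD_j\rangle$, we obtain $J\ge(1-\gamma)\lambda V(\eta)-o(1)$ as $n\to\infty$, uniformly in the signal. Now let $\gamma\to0$.

*Step 2: choice of messages.* Choose $w^0\in\Delta_p$ with $0<w^0<c$, and let $q=M(\mathbb 1-e_j)$ with probability $w_j^0$. As $M\to\infty$, the response to the $j$th value tends to $e_j$. Consequently

$$\mathbb E\sigma\to w^0,\qquad M^{-1}\mathbb E[(\sigma_j-c_j)q_j]\to-c_j(1-w_j^0)<0,$$

and this law is strictly feasible for large $M$.

Mix it, with small weight, into a nearly optimal law. Then add a small positive multiple of $\mathbb 1$ to every value. We obtain a strictly feasible law with values $q^1,\dots,q^N>0$, weights $w_s>0$, and objective arbitrarily close to $V(\eta)$.

Set $u^s=t^0+q^s$. Since $c_j<1$ and $M$ is large, we can number the messages so that

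$$\sigma_j(u^j)>c_j,\qquad \sigma_l(u^j)<c_l\quad(l\ne j),\qquad j\in\mathcal P. \tag{13}$$

*Step 3: placing a delay on chosen messages.* Fix $j$ and $\pi\in\Delta_N$ with $\sigma_j^\pi<c_j$. We claim that, for every small $T$, there is a plan equal to $\pi$ during one phase of its period, whose periodic solution satisfies:

- $\max x_l<\bar x_l$ for $l\ne j$;
- $\max x_j>\bar x_j$;
- outside that phase, $x_j\le\bar x_j-\chi$ for some $\chi>0$.

Use $\pi$ for a fraction $b$ of the period and $(1-a)w+ae_j$ for the rest, where $a\in[0,1]$. Let $\rho(a)$ be the mean input, which is affine in $a$. By (13) and $\sigma^w<c$, we can fix a small $b>0$ such that

$$\rho_l(a)<c_l\quad(l\ne j,\ 0\le a\le1),\qquad \rho_j(0)<c_j<\rho_j(1).$$

Define $a^*$ by $\rho_j(a^*)=c_j$. Fix $a_0\in(0,a^*)$ with $\beta:=\rho_j(a_0)-\sigma_j^\pi>0$.

For $a\in[a_0,a^*)$, the function $Y_j$ is symmetric about the midpoint of the $\pi$-phase. It has $Y_j''\le-\beta$ on that phase and is convex on the rest of the period. Its maximum therefore exceeds all its values outside the phase by at least $\beta b^2/8$. By (10), for small $T$ and all such $a$, the peak $h(a):=\max x_j$ exceeds all values of $x_j$ outside the phase by at least

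$$2\chi:=\lambda\beta b^2T^2/16.$$

Densities oscillate by $O(T^2)$, and their mean outflows are $\lambda\rho(a)$. So for small $T$ we also have $h(a_0)<\bar x_j$, and $\max x_l<\bar x_l$ for $l\ne j$ and all such $a$.

If $h(a)\le\bar x_j$, then

$$\bar f_j-\lambda\rho_j(a)=\langle\bar f_j-f_j(x_j)\rangle\ge2\chi\mu_j(1-b).$$

This fails for $a$ near $a^*$. By continuity, some $a$ has $\bar x_j<h(a)\le\bar x_j+\chi$, which proves the claim. The plan does not depend on $n$.

*Step 4: exact calibration.* Let $Q_j=\sum_sw_sq_j^s$, and define $\pi^j\in\Delta_N$ by $\pi_s^j=w_sq_j^s/Q_j$. Strictness of the second constraint in (12) says exactly that $\sigma_j^{\pi^j}<c_j$. For small $\epsilon>0$, the same inequality holds for

$$\pi^{jk}:=(1-\epsilon)\pi^j+\epsilon e_k,\qquad k=1,\dots,N .$$

For each $j$, these vectors form a basis of $\mathbb R^N$, and $\pi^j=\sum_k\pi_k^j\pi^{jk}$. Apply Step 3 to each pair $(j,\pi^{jk})$, with a common period $T$.

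For a plan $\pi(t)$ with periodic solution $x$, define the $N\times p$ matrix of calibration errors

$$(E_n)_{sl}=\big\langle\pi_s\,(\tau_l^n(x_l)-u_l^s)\big\rangle .$$

By monotonicity, $\tau_l^n\to t_l^0$ uniformly on compact subsets of $[0,\bar x_l)$. The error matrix of the constant plan $w$ therefore satisfies

$$E_n^0\to-\sum_jQ_j\pi^je_j^\top .$$

For the plan $(j,k)$, Step 3 gives

$$A_n^{jk}:=\langle\tau_j^n(x_j)-t_j^0\rangle\to\infty,\qquad E_n^{jk}/A_n^{jk}\to\pi^{jk}e_j^\top .$$

These $Np$ limit matrices form a basis of $\mathbb R^{N\times p}$. For large $n$, the equation

$$E_n^0+\sum_{j,k}\alpha_n^{jk}\,E_n^{jk}/A_n^{jk}=0$$

thus has a unique solution, and $\alpha_n^{jk}\to Q_j\pi_k^j>0$.

Apply Lemma 3 to these plans, with weights proportional to $1$ and $\alpha_n^{jk}/A_n^{jk}$. The resulting signal is exactly calibrated, and its message frequencies tend to $w$ as $n\to\infty$. By calibration and $f_j\le\bar f_j$,

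$$J\le\lambda\big\langle(t^0)^\top\sigma(u)+c^\top(u-t^0)\big\rangle .$$

The right side tends to $\lambda$ times the objective of the law chosen in Step 2. ∎

To evaluate (12), order the paths so that $t_1^0\le\dots\le t_p^0$. Let $r^\circ\in\Delta_p$ fill the capacities $c_j$ in this order, and let $k$ be the last path it uses. Put $J^{\rm opt}:=\lambda(t^0)^\top r^\circ$.

By Lemma 1(i), no signal costs less than $J^{\rm opt}$, whether calibrated or not. Under Assumption 3, constant signals approach this cost as $n\to\infty$, so it is the limiting social optimum. Define

$$\Gamma:=\sum_{i,j}r_i^\circ r_j^\circ\max\{t_i^0,t_j^0\},\qquad G:=\frac{\sum_{i,j}r_i^\circ r_j^\circ|t_i^0-t_j^0|}{2(t^0)^\top r^\circ}.$$

Then $G\in[0,1)$ is the Gini coefficient of the drivers' travel times at the social optimum, and $\lambda\Gamma=(1+G)J^{\rm opt}$.

**Corollary 1.** Under Assumption 1 alone,

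$$J^*\ge(1+G)J^{\rm opt}-\frac{\lambda\log p}\eta,\qquad J^{\rm eq}\ge\lambda t_k^0-\frac\lambda\eta\log\frac p{r_k^\circ}. \tag{14}$$

Under Assumption 3,

$$\lim_{\eta\to\infty}\ \lim_{n\to\infty}J_n^*=(1+G)\,J^{\rm opt}<2J^{\rm opt}. \tag{15}$$

*Proof.* Take a calibrated signal and let $\rho=\langle\sigma(u)\rangle\le c$. Both $f_j$ and $\tau_j$ are nondecreasing, so Chebyshev's integral inequality gives

$$J\ge\sum_j\langle f_j\rangle\langle\tau_j\rangle=\lambda\sum_j\rho_j\langle u_j\rangle.$$

Since $(u_i-u_j)_+\le\eta^{-1}\log(1/\sigma_i)$, and entropy is at most $\log p$,

$$u_j=\sum_i\sigma_i\big[\max\{u_i,u_j\}-(u_i-u_j)_+\big]\ge\sum_i\sigma_i\max\{u_i,u_j\}-\frac{\log p}\eta .$$

By Lemma 1(ii), it follows that

$$J/\lambda\ge\sum_{i,j}\rho_i\rho_j\max\{t_i^0,t_j^0\}-\eta^{-1}\log p.$$

Among distributions $\rho\le c$, the free-flow time is stochastically smallest under $r^\circ$. The double sum is therefore at least $\Gamma$, which proves the first bound.

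At a truthful equilibrium, paths $k,\dots,p$ carry a share of at least $r_k^\circ$. By (2), $r_k^\circ\le pe^{-\eta(t_k^0-m)}$. The second bound follows from $J^{\rm eq}\ge\lambda m$.

For (15), it remains to show that $\limsup_{\eta\to\infty}V(\eta)\le\Gamma$. Take $\epsilon>0$ and $w\in\Delta_p$ with $0<w<c$. With probability $w_i$, let

$$q_i=0,\qquad q_j=(t_i^0-t_j^0)_++\epsilon\quad(j\ne i).$$

The response to this value tends to $e_i$ as $\eta\to\infty$. Both constraints in (12) thus hold strictly for large $\eta$. Letting $\eta\to\infty$, and then $\epsilon\to0$ and $w\to r^\circ$, gives

$$\limsup_{\eta\to\infty}V(\eta)\le(t^0)^\top r^\circ+\sum_{i,j}r_i^\circ c_j(t_i^0-t_j^0)_+ .$$

In every nonzero term, path $j$ is filled before path $i$, so $c_j=r_j^\circ$. The right side therefore equals $\Gamma$. ∎

**Remark 2.** Take $t^0=(\epsilon^2,1)$ and $c=(1-\epsilon,1/2)$. As $\epsilon\to0$, we have $J^{\rm opt}\sim\lambda\epsilon$, and the limit in (15) is asymptotic to $2\lambda\epsilon$. By (14), the limiting truthful cost is at least $\lambda$. Thus the factor two cannot be improved, and calibrated information can beat the truthful equilibrium by an arbitrarily large factor.

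In the bottleneck limit, a strict gain does not require $\eta\to\infty$. For two paths it is given by a convex envelope, as in Bayesian persuasion [7], with the relative capacity in the role of the prior.

**Corollary 2.** Let Assumption 3 hold with $p=2$ and $1/2<c_1<s_0:=\sigma_1(t^0)$. Define

$$Q(s)=t_2^0-t_1^0-\frac1\eta\log\frac s{1-s},$$

and let $\check Q$ be the convex envelope of $Q$ on $(0,s_0]$. Then

$$\lim_{n\to\infty}\big(J_n^{\rm eq}-J_n^*\big)=\lambda c_1\big(Q(c_1)-\check Q(c_1)\big)>0 .$$

*Proof.* Note that $t_1^0<t_2^0$, and put $C=c_1t_1^0+(1-c_1)t_2^0$. If $s=\sigma_1(t^0+q)$, then $q_1-q_2=Q(s)$. Extend $\check Q$ by zero beyond $s_0$. The extension is convex and nonincreasing, and $q_1\ge\check Q(s)$. Jensen's inequality and $\mathbb Es\le c_1$ give $V(\eta)\ge C+c_1\check Q(c_1)$.

Conversely, take any finite-valued $s\in(0,s_0]$ with mean $c_1$, and let $q=(Q(s),0)$. This is feasible in (12), because $1-c_1<c_2$ and $Q$ is decreasing. Hence $V(\eta)=C+c_1\check Q(c_1)$.

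The truthful share of path 1 is at most $c_1$. If it stayed below $c_1$ by a fixed margin along a subsequence, its travel time would tend to $t_1^0$. Its share would then be at least $s_0-o(1)$, a contradiction. So the share tends to $c_1$, the travel times tend to $(t_1^0+Q(c_1),t_2^0)$, and $J_n^{\rm eq}\to\lambda(C+c_1Q(c_1))$.

Finally, $Q$ is strictly concave on $[1/2,s_0]$, so $\check Q(c_1)<Q(c_1)$. ∎

## IV. Illustrative Example

The following example shows a gain at finite parameter values, entirely in free flow.

### A. Information design

Let $p=2$, $\lambda=1$, $\eta=20$ and $f_j=\min\{x_j,1\}$, with travel times

$$\tau_1=1+K(x_1-\hat x)_+,\qquad \tau_2=2+(x_2-1)_+ .$$

The constants $\hat x$ and $K$ are specified below. The platform alternates between the messages $u^A=(1,2)$ and $u^B=(2.1,2)$, showing each for $\log2$ time units. The corresponding logit shares of path 1 are $s_A=1/(1+e^{-20})$ and $s_B=1/(1+e^2)$.

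Define

$$z(t)=\tfrac23\big(1-\tfrac13\log2+t\big)e^{-t},\qquad 0\le t\le\log2 .$$

Measure time from the start of each phase. Substitution in (1) shows that the periodic solution has $x_2=1-x_1$, with

$$x_1=s_B+(s_A-s_B)z\ \text{ during } B,\qquad x_1=s_B+(s_A-s_B)(1-z)\ \text{ during } A.$$

The maximum of $z$ is $\frac23\,2^{-1/3}$, and its minimum is $z(\log2)=1-z(0)$.

Set $\hat x=s_B+(s_A-s_B)z(0)\approx0.5707$. Then $x_1\le\hat x$ throughout phase $A$, so message $A$ is exactly true. Choose $K$ so that the mean of $\tau_1$ over phase $B$ is $2.1$, which gives $K\approx157$. The signal is then calibrated.

### B. Numerical results

The mean flow on path 1 is $(s_A+s_B)/2>0.5596$, its peak flow is below $0.5853$, and its mean delay is $0.55$. Hence

$$J\le2-0.5596+0.5853\times0.55<1.77 .$$

At the truthful equilibrium, $x_1^{\rm eq}<0.586$. Otherwise $\tau_1$ would exceed $2.1$, and path 1 would attract less than half the demand. Therefore

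$$\tau_1(x_1^{\rm eq})=2-\frac1{20}\log\frac{x_1^{\rm eq}}{1-x_1^{\rm eq}}>1.98,$$

and $J^{\rm eq}>1.98$. Two alternating messages, each correct on average, reduce aggregate travel time by more than 10%.

## V. Conclusion

On parallel paths with joint density and logit routing dynamics, driver inertia can make calibrated information valuable without any exogenous uncertainty. We found a sharp threshold below which calibration and free flow force the truthful outcome, and a strict improvement at high responsiveness for regular, inefficient equilibria. For hard bottlenecks that cannot individually carry the demand, we determined the optimal calibrated cost. As responsiveness then grows, its relative excess over the social optimum tends to the Gini coefficient of the optimal travel times.

Calibration constrains only the mean current travel time given the announcement. It does not constrain the variance, and the signals in Proposition 4 rely on rare, large delays. Drivers who also conditioned on the clock or on earlier messages could detect errors. The optimal cost under such stronger tests, and its exact value for fixed travel-time functions, remain open.
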